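# Robust Lower Bounds for Options from Realized Variance Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret learning bounds option prices from above when the sum of squared log returns is capped. We ask what price is guaranteed when this sum is at least $q^2$. The market is frictionless and in discrete time, with zero interest and jumps of any size. Optimality refers to bounds valid for every number of periods.

For European calls we give a closed-form lower bound, equal to $S_0\tanh(q/2)/\sqrt e$ at the money. At every strike, its time value is within a factor $e^{q^2/3}$ of the optimal one. For a fixed strike and large $q$, the optimal bound is $S_0-e^{-q/\sqrt2+O(\ln q)}$.

For lookback options we obtain exact answers. We find the optimal lower bound for every increasing convex function of the maximum, and every decreasing convex function of the minimum, when $q\le q^*\approx2.576$. The formula for the maximum fails beyond $q^*$. Under a cap of any size, we find the optimal upper bound for every increasing convex function of the maximum.

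## Introduction

The price of an option is the cost of hedging it. The formula of Black and Scholes (1973) computes this cost from the variance of the stock, provided that the price moves continuously. Robust pricing asks how much of that conclusion survives when the variance is the only thing known.

DeMarzo, Kremer, and Mansour (2006, 2016) showed that a cap on realized variance gives an upper bound for a call. Xue, Du, and Xu (2023) tightened it with their $\eta$-momentum strategy. If the squared log returns sum to at most $q^2$, an at-the-money call costs at most $S_0(e^{\sqrt{\ln2/2}\,q}-1)$, whatever the size of the jumps. They left two questions open: what are the optimal bounds, and what can be said from below? We answer the second for calls, average strike Asian calls and lookbacks. For lookbacks we also determine optimal bounds on both sides.

**Pricing and Learning.** A cap alone cannot give a lower bound above intrinsic value, since the price may stay constant. The natural hypothesis is a *floor* on realized variance. It holds by contract for a timer option, which expires when realized variance reaches a given level.

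The seller of an option follows a momentum strategy and must keep her regret small. The buyer trades against the trend and must collect a profit on every sufficiently variable path. Jumps work against the buyer, because one large move can use up the variance while she earns only a linear amount.

**Contributions.** Our first result is a trading strategy whose guarantee needs no bound on returns (Theorem 1). It gives a closed-form lower bound for calls at all strikes (Theorem 2). We show that a floor forces positive time value exactly when $|\ln(S_0/K)|<q$, and that our time value is optimal up to a factor $e^{q^2/3}$ throughout that range (Theorem 3). A second strategy gives the correct exponential rate for large $q$ (Theorem 4). The first also covers average strike Asian calls when the floor applies to a final window of periods (Theorem 5).

Our second result is an exact solution for lookbacks (Theorems 7–9). Write $M_N=\max_n S_n$. The optimal bounds for the floating strike put $M_N-S_N$ are

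$$S_0(1-e^{-q})\,e^{-q/(e^q-1)}\quad\text{under a floor},\qquad S_0(e^q-1)\quad\text{under a cap}.$$

The upper formula holds for every $q$. The lower one holds for $q\le q^*$, where $q^*\coth(q^*/2)=3$. This range covers, for example, a volatility of 80% over ten years. On each side, a single limiting model is extremal for all increasing convex functions of $M_N$ at once.

**Related Literature.** The closest lower bound is due to Gofer and Mansour (2016). From lower bounds on regret, they derive a bound of order $q$ for at-the-money calls with small variance. Gofer and Mansour (2011) bound lookbacks from above by regret minimization. Both work with bounded single-period moves. Abernethy, Frongillo, and Wibisono (2012) recover Black–Scholes prices when jumps vanish. Hobson (1998) bounds lookbacks using call prices.

Our proofs use Burkholder's method of special functions. For an additive martingale, Cox (1982) proved that $\sqrt e$ is the best constant in the weak-type inequality for the square function; see also Osękowski (2012, Chapter 8). The function $\Psi$ below, Case 1 in the proof of Theorem 1, and the additive form of the test model in Theorem 3 belong to that theory. In particular, our small-variance constant for calls is Cox's. What we add is an inequality for log returns that holds at every variance level and is nearly optimal uniformly in the strike.

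The small-variance limits of our lookback bounds also have additive counterparts, for which we claim no novelty. These are the maximal inequality of Dubins and Schwarz (1988) and a weak-type inequality with constant $e$, which to our recollection is due to Osękowski (2014). Drift compensated by a single jump is a familiar extremal model; see Hobson and Klimmek (2012) and Stolyarov et al. (2021). Our proofs do not rely on any of these results.

## The $q$-Contrarian Trading Strategy

There are $N$ periods, a stock with prices $S_0,\dots,S_N>0$, and a bond with constant price 1. Let $\pi_n=\ln(S_n/S_{n-1})$. A path satisfies the *floor* $q$ if $\sum_n\pi_n^2\ge q^2$, and the *cap* $q$ if $\sum_n\pi_n^2\le q^2$. A strategy holds $\Delta_n$ shares in period $n$, chosen from $S_0,\dots,S_{n-1}$. Its gain is $G=\sum_n\Delta_n(S_n-S_{n-1})$.

For a payoff $X$, define

$$L_N(X)=\sup\{c:\text{some strategy has } X+G\ge c\text{ on all paths satisfying the floor}\},$$

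$$U_N(X)=\inf\{c:\text{some strategy has } c+G\ge X\text{ on all paths satisfying the cap}\}.$$

Under the respective hypothesis, a price below $L_N(X)$ or above $U_N(X)$ is an arbitrage. The optimal bounds valid for all $N$ are $L(X)=\inf_NL_N(X)$ and $U(X)=\sup_NU_N(X)$.

A *test model* is a positive martingale with finitely many paths, padded with zero returns if necessary. Gains have mean zero in it. Hence $L_N(X)\le\mathbb EX$ if all its paths satisfy the floor, and $U_N(X)\ge\mathbb EX$ if all satisfy the cap. We describe a step of a test model by one positive and one negative log return. The martingale property then fixes their probabilities.

After a log return $d$, what remains of $q$ is $q'=\sqrt{(q^2-d^2)^+}$. We write $q_n$ for what remains after $n$ periods. Let $\chi(r)=\sinh(r/2)/(r/2)$, with $\chi(0)=1$. Both $\cosh(r/2)$ and $\chi(r)$ are infinite products of factors $1+cr^2$ with $c>0$. Since $q^2\le q'^2+d^2$, we get

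$$\cosh\tfrac q2\le\cosh\tfrac{q'}2\cosh\tfrac d2,\qquad \chi(q)\le\chi(q')\chi(d).\tag{1}$$

For $t\ge0$, define

$$\Psi(z,t)=\begin{cases}t\exp\!\big(\tfrac{z^2}{2t^2}-\tfrac12\big),&|z|<t,\\ |z|,&|z|\ge t.\end{cases}$$

This function is convex in $z$, nondecreasing in $t$, homogeneous of degree one, and at least $\max(|z|,t/\sqrt e)$. It is differentiable in $z$ except at $(0,0)$, where we put $\Psi_z=0$. For $a,b>0$, set $z=\frac{a-b}{a+b}$, $t=\tanh\frac q2$, and

$$u(a,b,q)=(a+b)\Psi(z,t),\qquad u_a=\Psi+(1-z)\Psi_z,\qquad u_b=\Psi-(1+z)\Psi_z.$$

Let two self-financing reference strategies have positive values $V_{n,\mathrm I}$ and $V_{n,\mathrm{II}}$, with log returns $\pi_{n,\mathrm I}$ and $\pi_{n,\mathrm{II}}$. Compute $q_n$ from the differences $\pi_{n,\mathrm I}-\pi_{n,\mathrm{II}}$. In period $n+1$, the *$q$-contrarian strategy* holds $-u_a$ units of the first and $-u_b$ units of the second, evaluated at $(V_{n,\mathrm I},V_{n,\mathrm{II}},q_n)$. It does not depend on $N$.

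**Theorem 1.** *For $a,b,a',b'>0$, $q\ge0$ and $d=\ln(a'/a)-\ln(b'/b)$,*

$$u(a',b',q')\ge u(a,b,q)+u_a\,(a'-a)+u_b\,(b'-b).\tag{2}$$

*Consequently, whenever $\sum_n(\pi_{n,\mathrm I}-\pi_{n,\mathrm{II}})^2\ge q^2$, the gain $G$ of the $q$-contrarian strategy satisfies*

$$|V_{N,\mathrm I}-V_{N,\mathrm{II}}|+G\ge u(V_{0,\mathrm I},V_{0,\mathrm{II}},q).$$

*Proof.* The second claim follows by summing (2), because $q_N=0$ and $u(a,b,0)=|a-b|$.

Define $z',t'$ from $a',b',q'$. After division by $a'+b'$, inequality (2) reads

$$\Psi(z',t')\ge\Psi(z,t)+\Psi_z(z,t)(z'-z).\tag{3}$$

If $|z|\ge t$, the right side is at most $|z'|$. If $|z'|\ge t$, then $\Psi(z',t')=\Psi(z',t)$ and convexity gives (3). So assume $|z|,|z'|<t$ and, by symmetry, $z\ge0$.

We have $\sinh^2(d/2)=(z'-z)^2/[(1-z^2)(1-z'^2)]$. By (1), $1-t'^2\le(1-t^2)\cosh^2(d/2)$. Therefore

$$t^2-t'^2\le\lambda(z'-z)^2,\qquad\lambda=\frac{1-t^2}{(1-z^2)(1-z'^2)}.$$

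Put $\xi=z/t$, $\zeta=z'/t$, $\delta=\zeta-\xi$, $\rho=1+\xi\delta$ and $\tau=\max(\zeta^2,t'^2/t^2)$. Then $1-\lambda\delta^2\le\tau\le1$. Also $\tau>0$, since $\zeta=0$ implies $\lambda\le1$.

The right side of (3) is $t\rho e^{(\xi^2-1)/2}$, so we may assume $\rho>0$. The left side is $t\sqrt\tau\,e^{(\zeta^2/\tau-1)/2}$. We must show that

$$F:=\ln\tau+\zeta^2/\tau-\xi^2-2\ln\rho\ge0.$$

*Case 1: $\tau\ge1-\delta^2$.* Use $\ln(\rho^2/\tau)\le\rho^2/\tau-1$ and the identity $\rho^2-\zeta^2=(1-\xi^2)(1-\delta^2)$. They give

$$F\ge(1-\xi^2)\Big(1-\frac{1-\delta^2}{\tau}\Big)\ge0.$$

*Case 2: $\tau<1-\delta^2$.* Now $\lambda>1$, so $1-t^2>1-z^2-z'^2$, that is, $\xi^2+\zeta^2>1$. Hence $\delta^2<1-\zeta^2<\xi^2$, which forces $\zeta>0$.

Let $m=\min(\xi,\zeta)$. Since $\max(z,z')<t<1$, we have $\lambda\le1/(1-m^2)$. Thus $1-\tau\le\delta^2/(1-m^2)$. Write

$$F=\delta^2+2\big[\xi\delta-\ln(1+\xi\delta)\big]-I,\qquad I=\int_\tau^1\frac{s-\zeta^2}{s^2}\,ds.$$

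The bracket is nonnegative.

If $\zeta\ge\xi$, then $\zeta^2>1/2$ and the integrand increases on $(0,1]$. So $I\le(1-\zeta^2)(1-\tau)\le\delta^2$.

If $\zeta<\xi$, put $\omega=\delta^2/(1-\zeta^2)$ and $\nu=-\xi\delta<1$. Then $\omega\le\nu$, because $\xi-\zeta\le\xi(1-\zeta^2)$. The integrand is at most $(1-\zeta^2)/s$, so

$$I\le-(1-\zeta^2)\ln(1-\omega)\le\delta^2+[-\omega-\ln(1-\omega)]\le\delta^2+[-\nu-\ln(1-\nu)].$$

The last bracket is the one in $F$. Thus $F\ge0$ in both subcases. $\square$

## The Robust Pricing of European Options

Let $C=(S_N-K)^+$ and $x=\ln(S_0/K)$, and assume $q>0$. Define $\theta(s)=\Psi(s,1)-|s|$. It equals $e^{(s^2-1)/2}-|s|>0$ for $|s|<1$ and vanishes otherwise.

### Robust Lower Bounds for European Call Options

**Theorem 2.** *For every $N$, we have $L_N(C)\ge(S_0-K)^++\mathrm{TV}$, where*

$$\mathrm{TV}=\frac{S_0+K}{2}\,\tanh\frac q2\;\,\theta\!\left(\frac{\tanh(x/2)}{\tanh(q/2)}\right).$$

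*In particular, an at-the-money call is worth at least $S_0\tanh(q/2)/\sqrt e$.*

*Proof.* Apply Theorem 1 to one share and $K$ bonds. Then use $2C=(S_N-K)+|S_N-K|$, where the first term can be replicated at cost $S_0-K$. $\square$

### Optimality of the Bounds

Let $\mathrm{TV}^*=L(C)-(S_0-K)^+$ be the optimal guaranteed time value.

**Theorem 3.** *For all $q>0$ and $K>0$,*

$$\mathrm{TV}\le\mathrm{TV}^*\le\sqrt{S_0K}\,\sinh\frac q2\;\theta\Big(\frac xq\Big)\le e^{q^2/3}\,\mathrm{TV}.$$

*Thus $\mathrm{TV}^*>0$ if and only if $|x|<q$. At the money,*

$$S_0\tanh(q/2)/\sqrt e\le L(C)\le S_0\sinh(q/2)/\sqrt e.$$

*Proof.* The first inequality is Theorem 2. If $|x|\ge q$, a single step $\pm q$ does not cross the strike, and all four quantities vanish. Assume $|x|<q$.

*A test model.* Let $\xi_0=|x|/q$, $h=(1-\xi_0)/J$ and $\xi_j=\xi_0+jh$. Put $\kappa_j=(1-\xi_j^2)/(1+\xi_j^2)$. After $j$ steps the model has a state variable $r_j\in(0,q]$, with $r_0=q$, and its price satisfies $|\ln(S/K)|=\xi_jr_j$. We count $S=K$ as above the strike. For $j<J$, the next step is one of the following:

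- stay on the same side of the strike, with $r_{j+1}=r_j$;
- cross the strike, with $r_{j+1}=\kappa_jr_j$.

These log moves have opposite signs and sizes $\alpha=hr_j$ and $D=(\xi_j+\kappa_j\xi_{j+1})r_j$. We have

$$D^2\ge\xi_j^2(1+\kappa_j)^2r_j^2=r_j^2-\kappa_j^2r_j^2.$$

After $J$ steps, make a last step $\pm r_J$, which does not cross the strike. Every path then satisfies the floor.

Let $T_j$ be the conditional expected payoff minus the intrinsic value after $j$ steps. Then $T_J=0$. Moreover, $T_j$ is the conditional mean of $T_{j+1}$, plus that of $|S'-K|$ on the crossing branch, where $S'$ is the next price.

The probability of crossing, multiplied by $\sqrt{S'/S}$, equals

$$\frac{\sinh(\alpha/2)}{\sinh((\alpha+D)/2)}\le\frac{\alpha}{\alpha+D}=\frac{h}{(1+\kappa_j)\xi_{j+1}}=:\omega_j.$$

For the other branch, the same product is $\sinh(D/2)/\sinh((\alpha+D)/2)\le1-\omega_j$. On crossing, $|S'-K|\le\chi(q)\sqrt{S'K}\,\kappa_j\xi_{j+1}r_j$. Backward induction therefore gives $T_j\le\chi(q)\sqrt{SK}\,r_jc_j$, where

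$$c_J=0,\qquad c_j=(1-\omega_j)c_{j+1}+\omega_j\kappa_j(c_{j+1}+\xi_{j+1}).$$

The numbers $f_j=2c_j+\xi_j$ satisfy $f_J=1$ and

$$f_j=\big(1-\omega_j(1-\kappa_j)\big)f_{j+1}=\big(1-h\xi_j^2/\xi_{j+1}\big)f_{j+1}.$$

As $J\to\infty$, $f_0\to\exp(-\int_{\xi_0}^1s\,ds)$. So $c_0\to\theta(\xi_0)/2$, which proves the second inequality.

*The last inequality.* For $0\le s<1$, Taylor's formula at 1 gives

$$\frac{\theta(s)}{(1-s)^2}=\int_0^1v\,\theta''\big(s+(1-s)v\big)\,dv.$$

This increases in $s$, because $\theta''(s)=(1+s^2)e^{(s^2-1)/2}$ does. Put $s_1=\tanh(|x|/2)/\tanh(q/2)$. Concavity of $\tanh$ gives $s_1\ge\xi_0$, and

$$1-s_1=\frac{\sinh((q-|x|)/2)}{\sinh(q/2)\cosh(x/2)}\ge\frac{1-\xi_0}{\chi(q)\cosh(x/2)}.$$

Hence $\theta(\xi_0)\le\chi(q)^2\cosh^2(x/2)\,\theta(s_1)$. Since $S_0+K=2\sqrt{S_0K}\cosh(x/2)$, the third quantity in the theorem is at most

$$\chi(q)^2\cosh(q/2)\cosh(x/2)\,\mathrm{TV}.$$

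Finally, $\chi(q)\le e^{q^2/24}$ and $\cosh(q/2)\le e^{q^2/8}$. $\square$

### Large Variance

The closed form is not tight for large $q$. In that regime, two constant rebalanced portfolios attain the correct exponent.

**Theorem 4.** *Let $r=q/\sqrt2\ge8$. For every $K>0$,*

$$\tfrac12\min(S_0,K)\,e^{-r}\le S_0-L(C)\le14\,(S_0+K)\,r\,e^{-r}.$$

*Proof.* We use $C=S_N-\min(S_N,K)$.

For the right inequality, let $w=4/r\le1/2$ and $\varphi(d)=\ln(1-w+we^d)-wd\ge0$. Put

$$\Gamma=\min\{w(1-w)r^2/2,\ \varphi(r)\}\ge r-4-\ln(r/4).$$

On $[0,\infty)$, $\varphi''$ starts at $w(1-w)$, first increases and then decreases. So $\varphi(d)-\Gamma d^2/r^2$ is first convex and then concave. It vanishes with its derivative at 0 and is nonnegative at $r$. It is therefore nonnegative on $[0,r]$. Since $\varphi$ increases on $[0,\infty)$,

$$\varphi(d)\ge\Gamma\min(d^2/r^2,1)\qquad(d\ge0).$$

Invest $e^{-\Gamma}S_0^wK^{1-w}$ in the portfolio that keeps a fraction $w$ in the stock. Its final value is

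$$e^{-\Gamma}S_N^wK^{1-w}\exp\sum_n\varphi(\pi_n).$$

This is at least $\min(S_N,K)$ if the squares of the positive returns sum to at least $r^2$. Replacing $w$ by $1-w$ replaces $\varphi(\pi_n)$ by $\varphi(-\pi_n)$ and covers the negative returns. The floor forces one of these two cases. The two portfolios together cost at most $e^{-\Gamma}(S_0+K)$, and $e^4/4<14$.

For the left inequality, Theorem 3 lets us assume $|x|<q$. Choose $\ell\in(0,r]$ with $\ell^2+(\ell+|x|)^2=q^2$. Take a step $\pm(\ell+|x|)$, followed by a step $\pm\ell$.

If $x\ge0$, the first step reaches $Ke^{-\ell}$ with probability at least $1/2$, and the price then stays at most $K$. If $x<0$, it reaches $Ke^{\ell}$ with probability at least $\frac12e^{-\ell-|x|}$, and the price then stays at least $K$. In both cases $\mathbb E\min(S_N,K)\ge\frac12\min(S_0,K)e^{-\ell}$. $\square$

### Comparison with Earlier Bounds

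Gofer and Mansour (2016) obtain the order $q$ at the money for small variance. Theorems 2 and 3 give the best constant in that limit, cover all strikes, and need no bound on returns.

As $q\to0$, the optimal at-the-money bound is $\sqrt{\pi/(2e)}\approx0.76$ times the Black–Scholes price. In the same limit, the upper bound of Xue, Du, and Xu (2023) is $\sqrt{2e\ln2}\approx1.94$ times our lower bound. So a small, known realized variance determines this price within a factor of two, whatever the jumps.

For large $q$ the picture changes. The Black–Scholes price is $S_0-e^{-q^2/8+O(\ln q)}$. By Theorem 4, the total implied variance at the optimal lower bound grows only like $4\sqrt2\,q$, although the realized variance is at least $q^2$.

## Extension to Asian Options

Let $\bar S_N=\frac1{N+1}\sum_{i=0}^NS_i$ and $X=(S_N-\bar S_N)^+$. Early variance has little effect on this payoff, so its timing matters. In this section only, the floor means $\sum_{n=k}^N\pi_n^2\ge q^2$, for a given $1\le k\le N$.

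**Theorem 5.** *Under this floor,*

$$L_N(X)\ge\frac{k}{N+1}\,\frac{S_0\tanh(q/2)}{\sqrt e}.$$

*If $N\to\infty$ and $k/N\to\vartheta\in[0,1)$, then $\limsup L_N(X)\le\vartheta S_0\sinh(q/2)/\sqrt e$.*

*Proof.* In period $n\ge k$, apply (2) with

$$a=\frac{nS_{n-1}}{N+1},\qquad a'=\frac{nS_n}{N+1},\qquad b=b'=\frac1{N+1}\sum_{i<n}S_i.$$

Passing to the next period adds $S_n/(N+1)$ to both arguments. This cannot decrease $u=\Psi(a-b,t(a+b))$. After period $N$, we have $a'-b'=S_N-\bar S_N$.

At the start of period $k$, we have $u\ge(a+b)\tanh(q/2)/\sqrt e$. The amount $a+b$ at that time can be replicated at initial cost $2kS_0/(N+1)$. Also, $S_N-\bar S_N$ can be replicated at zero cost. Summing (2) gives the first claim.

For the second, run the at-the-money test model of Theorem 3 in periods $k,\dots,k+J$, with zero returns elsewhere. On each of its finitely many paths, $X$ tends to $\vartheta(S_N-S_0)^+$ as $N\to\infty$. Then let $J\to\infty$. $\square$

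Taking $k=1$ shows that a floor on total variance alone guarantees nothing for this option as $N\to\infty$.

## Extension to Lookback Options

We return to the floor on total variance. Let $M_n=\max_{i\le n}S_i$ and $m_n=\min_{i\le n}S_i$. Let $\mathcal E$ be a standard exponential random variable, and put

$$\beta(q)=\frac1{e^q-1},\qquad\gamma(q)=1+\beta(q)=\frac1{1-e^{-q}},\qquad k(q)=-\beta'(q)=\frac1{4\sinh^2(q/2)}.$$

The function $q\coth(q/2)$ increases from 2 to infinity. Let $q^*\approx2.576$ be the point where it equals 3.

### Optimal Lower Bounds for Lookback Options

For $y,q\ge0$, define

$$A(y,q)=\begin{cases}(1-e^{-q})\,e^{-\beta(q)(q-y)},&y<q,\\1-e^{-y},&y\ge q.\end{cases}$$

For $q>0$, this function is continuously differentiable, with

$$\partial_y\ln A=\beta(\max(y,q)),\qquad\partial_q\ln A=k(q)(q-y)^+.\tag{4}$$

It is convex as a function of $e^{-y}$, and $A(y,q)\ge1-e^{-y}$.

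**Lemma 6.** *For $0\le q\le q^*$, $y\ge0$ and $d\in\mathbb R$,*

$$A\big((y-d)^+,q'\big)\ge A(y,q)-A_y(y,q)\,(e^d-1).\tag{5}$$

*Proof.* If $y\ge q$, the right side is $1-e^{d-y}$ and the claim is immediate. Let $y<q$. The right side is then $e^{-\beta(q)(q-y)}(1-e^{d-q})$, which is nonpositive if $d\ge q$. If $y-d\ge q$, the left side equals $A(y-d,q)$, and convexity in $e^{-y}$ gives (5).

It remains to treat $|d|<q$ and $0\le y<\min(q,q+d)$. Let $R$ be the logarithm of the ratio of the left side to the right side. It decreases in $y$ for $y<d$. For $y>d$, its derivative in $y$ is $\beta(\max(y-d,q'))-\beta(q)\ge0$. So it suffices to take $y=d^+$.

With this choice, $R=0$ at $d=0$. We show that $R$ is nondecreasing as $d$ moves away from 0 in either direction. We use the identity

$$\beta(p)-\beta(p+b)=\frac{\sinh(b/2)}{2\sinh(p/2)\sinh((p+b)/2)}.\tag{6}$$

*The case $y=d>0$.* By (4) and (6),

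$$\frac{dR}{dd}=\beta(q-d)-\beta(q)-d\,k(q')=\frac{d\,\chi(d)}{q(q-d)\chi(q)\chi(q-d)}-\frac{d}{q'^2\chi(q')^2}.$$

This is nonnegative, since $q'^2\ge q(q-d)$, $\chi(q')\ge\chi(q-d)$, and $\chi(q')\chi(d)\ge\chi(q)$ by (1).

*The case $y=0$, $d=-a<0$.* Here

$$\frac{dR}{da}=\beta(\max(a,q'))-\beta(q+a)-a\,k(q')\,(1-a/q')^+.\tag{7}$$

This is positive if $a\ge q'$. Otherwise put $p=q'$, $v=a/p\in(0,1)$ and

$$b=q+a-p=p\big(v+\sqrt{1+v^2}-1\big).$$

By (6), $(\beta(p)-\beta(p+b))/k(p)=2/(\coth(p/2)+\coth(b/2))$. So (7) is nonnegative if

$$(1-v)\big[\,vp\coth(p/2)+vp\coth(b/2)\,\big]\le2.\tag{8}$$

Since $p\le q^*$, we have $p\coth(p/2)\le3$ and $p<3$. Also $\coth(b/2)\le2/b+b/6$, and

$$\frac{2vp}{b}=1-v+\sqrt{1+v^2}\le2-v+\frac{v^2}2,\qquad\frac{vpb}{6}\le\frac32v^2\Big(1+\frac v2\Big).$$

The left side of (8) is therefore at most

$$2(1-v^2)+v^2(1-v)(2+3v/4)\le2.\qquad\square$$

**Theorem 7.** *Let $0<q\le q^*$. For every nondecreasing convex $g$ and every nonincreasing convex $f$ on $(0,\infty)$,*

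$$L\big(g(M_N)\big)=\mathbb E\,g\big(S_0e^{(q-\mathcal E/\beta(q))^+}\big),\qquad L\big(f(m_N)\big)=\mathbb E\,f\big(S_0e^{-(q-\mathcal E/\gamma(q))^+}\big).$$

*In particular, for $H\ge S_0$ and $H\le S_0$ respectively,*

$$L\big((M_N-H)^+\big)=S_0-H+H\,A\big(\ln(H/S_0),q\big),\tag{9}$$

$$L\big((H-m_N)^+\big)=H-S_0+S_0\,A\big(\ln(S_0/H),q\big).\tag{10}$$

*Proof.* Integration against the exponential density shows that (9) and (10) are the stated expectations for these two payoffs.

*Hedging the maximum.* Let $H_n=\max(H,M_n)$, $y_n=\ln(H_n/S_n)$ and $W_n=H_nA(y_n,q_n)$. Then $y_n=(y_{n-1}-\pi_n)^+$ and $H_n\ge H_{n-1}$. Lemma 6 with $d=\pi_n$ gives

$$W_n\ge W_{n-1}-\frac{H_{n-1}A_y(y_{n-1},q_{n-1})}{S_{n-1}}\,(S_n-S_{n-1}).$$

Under the floor, $W_N=H_N-S_N=(M_N-H)^++H-S_N$. Summing proves "$\ge$" in (9) for every $N$.

*Hedging the minimum.* Now let $H_n=\min(H,m_n)$, $y_n=\ln(S_n/H_n)$ and $W_n=S_nA(y_n,q_n)$. Apply Lemma 6 with $d=-\pi_n$ and multiply by $S_n$. This gives

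$$W_n\ge W_{n-1}+(A+A_y)(y_{n-1},q_{n-1})\,(S_n-S_{n-1}).$$

Under the floor, $W_N=(H-m_N)^++S_N-H$. This proves "$\ge$" in (10).

*General payoffs.* By convexity, there is a finite nonnegative measure $\mu$ on $[S_0,S_0e^q]$ such that

$$g(s)\ge g(S_0)+\int(s-H)^+\mu(dH)\qquad(s\ge S_0),$$

with equality for $s\le S_0e^q$. Integrating the hedges against $\mu$ proves "$\ge$" for $g$. The same argument on $[S_0e^{-q},S_0]$ applies to $f$.

*Test models.* Let $h=q/J$. At each of $J$ steps, the log price either falls by $h$, or rises by $q$ and then stays constant. If it never rises, make a last step $\pm q$. Every path satisfies the floor.

If $j$ is the number of falls of size $h$, then $M_N=S_0e^{q-jh}$. The probability of a rise at each step is

$$\frac{1-e^{-h}}{e^q-e^{-h}}\sim\beta(q)h.$$

So $jh$ converges in law to $\min(\mathcal E/\beta(q),q)$. Since $M_N$ is bounded, this proves "$\le$" for $g$.

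For $f$, reverse all signs. The probability of the jump is then asymptotic to $\gamma(q)h$, and $m_N=S_0e^{jh-q}$. $\square$

The restriction on $q$ cannot be relaxed.

**Theorem 8.** *If $q>q^*$, the left side of (9) is strictly smaller than the right side for all $H>S_0$ sufficiently close to $S_0$.*

*Proof.* The test models above give "$\le$" in (9) for every $q$. Expanding (7) at $a=0$ and using $k'/k=-\coth(q/2)$ gives

$$\frac{dR}{da}=\frac{k(q)}2\Big(\frac3q-\coth\frac q2\Big)a^2+O(a^3).$$

So (5) fails at $y=0$ and $d=-a$ for some small $a>0$. By continuity, it also fails at $d=-a$ for all small $y=\ln(H/S_0)>0$.

Fix such a $y$. Take a first step $d\in\{-a,\varepsilon\}$ with $0<\varepsilon<y$, and continue with the test models for the remaining floor $q'$. In the limit, the expected payoff exceeds the right side of (9) by $H$ times

$$\mathbb E\big[A(y-d,q')-A(y,q)+A_y(y,q)(e^d-1)\big].$$

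The bracket is a negative constant at $d=-a$, which has probability of order $\varepsilon$. It is $O(\varepsilon^2)$ at $d=\varepsilon$. The expectation is therefore negative for small $\varepsilon$. $\square$

### Optimal Upper Bounds for Lookback Options

**Theorem 9.** *For every cap $q>0$ and every nondecreasing convex $g$ on $(0,\infty)$,*

$$U\big(g(M_N)\big)=\mathbb E\,g\big(S_0e^{\mathcal E/\gamma(q)}\big),$$

*where both sides may be infinite. In particular, $U(M_N)=S_0e^q$, and for $H\ge S_0$,*

$$U\big((M_N-H)^+\big)=H(e^q-1)(S_0/H)^{\gamma(q)}.$$

*Proof.* Let $B(y,q)=(e^q-1)e^{-\gamma(q)y}$ and $B(y,0)=0$. Put $H_n=\max(H,M_n)$, $y_n=\ln(H_n/S_n)$ and

$$W_n=H_n\big(1+B(y_n,q_n)\big)\ge H_n.$$

In period $n+1$, hold stock worth $H_n\gamma(q_n)B(y_n,q_n)$. If $q_n=0$, the price no longer moves and we hold none. The increase in $W$ is at most the gain, provided that

$$e^{(d-y)^+}\big(1+B((y-d)^+,q')\big)\le1+e^{-\gamma(q)y}(e^{q+d}-1)\tag{11}$$

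for all $q>0$, $y\ge0$ and $|d|\le q$.

*The case $d\ge y$.* After multiplication by $e^y$, (11) becomes

$$e^{d+q'}\le e^y+e^{-\beta(q)y}(e^{q+d}-1).$$

Let $w=1-e^{-q}$, so that $w\beta(q)=1-w$. The weighted AM–GM inequality with weights $1-w$ and $w$ bounds the right side below by

$$e^q\Big(\frac{e^{q+d}-1}{e^q-1}\Big)^{w}.$$

The logarithm of this expression equals $d+q'$ at $d=0$. For $0\le d<q$, its derivative in $d$ is

$$\frac{1-e^{-q}}{1-e^{-q-d}}\ge\frac q{q+d}\ge1-\frac d{q'}.$$

The last quantity is the derivative of $d+q'$. This proves (11) in the present case.

*The case $d<y$.* We need $e^{\gamma(q)y}B(y-d,q')\le e^{q+d}-1$. This is trivial if $q'=0$. Otherwise $\gamma(q')\ge\gamma(q)$, so the left side is nonincreasing in $y$, and it suffices to take $y=d^+$. For $d\ge0$, the previous case applies.

For $d=-a<0$, put $p=q'$ and $r=\sqrt{p^2+a^2}-a$. We must show that

$$\ln(e^p-1)-\gamma(p)a\le\ln(e^r-1).$$

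Keep $p$ fixed and vary $a$. Equality holds at $a=0$. The derivative of the right side is $-r\gamma(r)/\sqrt{p^2+a^2}$. This is at least $-\gamma(p)$, because $r\le p$ and $r\gamma(r)$ is increasing. This proves (11).

Summing gives $U_N((M_N-H)^+)\le H\,B(\ln(H/S_0),q)$. The right side equals $\mathbb E(S_0e^{\mathcal E/\gamma(q)}-H)^+$. Under the cap, $M_N\le S_0e^{q\sqrt N}$. On this bounded range, $g-g(S_0)$ is a nonnegative mixture of the payoffs $(M_N-H)^+$. Integrating the hedges proves "$\le$" for $g$.

For the converse, let $h=J^{-2/3}$ with $J$ large. At each of $J$ steps, the log price either rises by $h$, or falls by $\sqrt{q^2-Jh^2}$ and then stays constant. Every path satisfies the cap. We have $Jh^2\to0$ and $Jh\to\infty$, and the probability of a fall at each step is asymptotic to $\gamma(q)h$. So $M_N$ converges in law to $S_0e^{\mathcal E/\gamma(q)}$. Fatou's lemma gives "$\ge$". $\square$

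Theorem 9 also has a reading in online learning. Under the cap $q$, an investor who starts with $S_0$ can guarantee final wealth $e^{-q}\max_nS_n$. No larger fraction can be guaranteed for all $N$.

## Numerical Illustrations

Table 1 evaluates the formulas at three variance levels, corresponding to volatilities of 15%, 30% and 45% over one year. By Theorem 3, the optimal lower bound for the call lies between the first two price columns. The two lookback columns are optimal.

| $q$ | Call: our lower bound | Call: ceiling on any lower bound | Call: Black–Scholes | Call: upper bound of Xue et al. | Lookback: lower | Lookback: upper |
|---|---|---|---|---|---|---|
| 0.15 | 4.54 | 4.55 | 5.98 | 9.23 | 5.51 | 16.18 |
| 0.30 | 9.03 | 9.13 | 11.92 | 19.32 | 11.00 | 34.99 |
| 0.45 | 13.42 | 13.76 | 17.80 | 30.33 | 16.42 | 56.83 |

Table 1: Bounds for the at-the-money call and for the lookback put $M_N-S_N$, with $S_0=100$.

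## Conclusions

A floor on realized variance guarantees option value even when jumps are unrestricted. For calls, we determined exactly which strikes have guaranteed time value. We found that value up to a factor $e^{q^2/3}$, and we found the exponential rate for large variance. For increasing convex functions of the maximum, we found the optimal lower bound for $q\le q^*$ and the optimal upper bound for every $q$.

We have not determined the exact optimal lower bound for a call at a fixed $q$, nor the optimal lookback lower bounds for $q>q^*$. Our bounds hold for every $N$, but they may be improvable when a small number of trading periods is fixed in advance.

## References

- Abernethy, J.; Frongillo, R. M.; and Wibisono, A. 2012. Minimax option pricing meets Black-Scholes in the limit. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 1029–1040.
- Black, F.; and Scholes, M. 1973. The pricing of options and corporate liabilities. *Journal of Political Economy*, 81(3): 637–654.
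- Cox, D. C. 1982. The best constant in Burkholder's weak-$L^1$ inequality for the martingale square function. *Proceedings of the American Mathematical Society*, 85(3): 427–433.
- DeMarzo, P.; Kremer, I.; and Mansour, Y. 2006. Online trading algorithms and robust option pricing. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, 477–486.
- DeMarzo, P. M.; Kremer, I.; and Mansour, Y. 2016. Robust option pricing: Hannan and Blackwell meet Black and Scholes. *Journal of Economic Theory*, 163: 410–434.
- Dubins, L. E.; and Schwarz, G. 1988. A sharp inequality for sub-martingales and stopping-times. *Astérisque*, 157–158: 129–145.
- Gofer, E.; and Mansour, Y. 2011. Regret minimization algorithms for pricing lookback options. In *Algorithmic Learning Theory*.
- Gofer, E.; and Mansour, Y. 2016. Lower bounds on individual sequence regret. *Machine Learning*, 103(1): 1–26.
- Hobson, D. 1998. Robust hedging of the lookback option. *Finance and Stochastics*, 2(4): 329–347.
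- Hobson, D.; and Klimmek, M. 2012. Model-independent hedging strategies for variance swaps. *Finance and Stochastics*, 16(4): 611–649.
- Osękowski, A. 2012. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser.
- Osękowski, A. 2014. A weak-type inequality for the martingale square function. *Statistics and Probability Letters*, 95.
- Stolyarov, D.; Vasyunin, V.; Zatitskiy, P.; and Zlotnikov, I. 2021. Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.
- Xue, S.; Du, Y.; and Xu, L. 2023. Tighter robust upper bounds for options via no-regret learning. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*.
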